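\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\renewcommand{\S}{\mathcal S}
\newcommand{\QQ}{\mathfrak Q}
\newcommand{\EE}{\mathfrak E}
\newcommand{\LL}{\mathfrak S}
\newcommand{\DD}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
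\newcommand{\sMC}{\mathrm{sMC}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\epl}{\varepsilon}

\title{Optimal convergence rates for stratified sampling\\
along an unknown nonlinear latent variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how accurately the expectation of a model can be estimated from $N$ evaluations when its $d$ inputs act through a single unknown latent variable. The latent variable is a smooth nonlinear function of the inputs, for instance a neural network, and the output is an unknown function of it with H\"older smoothness $\alpha$. On this class, Cartesian stratification, Latin hypercube sampling and randomized quasi-Monte Carlo cannot guarantee an error of smaller order than $N^{-1/2-\alpha/d}$. We prove that a stratified estimator built on a trained encoder reaches the square of this error, down to the one-dimensional limit, with the training evaluations included in the budget. No randomized algorithm has a better exponent. The optimal error is therefore $N^{-\min\{1/2+\alpha,\,1+2\alpha/d\}+o(1)}$. In the Lipschitz case, the rate that is available for a known latent variable can be recovered if and only if $d\le4$.
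\end{abstract}

\section{Introduction}

Predictions obtained from numerical simulations depend on parameters that are rarely known exactly. Averaging over these parameters takes many runs of the simulation, and the number of runs often decides whether a study can be carried out. Let $\Q\colon\DD\to\R$ be a model on a domain $\DD\subseteq\R^d$, and let $\mu$ be the distribution of its input $X$. The goal is to compute
\[
q=\Ex^\mu[\Q(X)]
\]
from $N$ evaluations of $\Q$.

Plain Monte Carlo has a root mean squared error of order $N^{-1/2}$. For Lipschitz models, stratification on a Cartesian grid lowers it to $N^{-1/2-1/d}$~\cite{Hab66}, and no method does better on the whole Lipschitz class~\cite{Bak59}. The gain is large for $d=1$ and fades quickly as $d$ grows. Randomized quasi-Monte Carlo~\cite{Owe26} and stratification along adaptively chosen directions~\cite{EFJ11} can do more when the model has additional structure.

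Geraci, Schiavazzi and Zanoni~\cite{GSZ25} proposed to learn such structure. Using neural active manifolds (NeurAM)~\cite{ZGS25}, they fit a representation
\begin{equation}\label{eq:composite}
\Q\simeq\S\circ\E,\qquad \E\colon\DD\to\R,\qquad\S\colon\R\to\R,
\end{equation}
and take the regions between level sets of the encoder $\E$ as strata. With $S$ strata, and under a Lipschitz assumption, they bound the variance by a multiple of $1/(S^2N)+S\epl/N$, where $\epl$ is the population loss of the fit~\cite[Corollary 2.6]{GSZ25}. The dimension does not appear, and an exact fit gives the one-dimensional error $N^{-3/2}$. However, $\epl$ is taken as given, and the evaluations spent on training are not counted. This leaves open whether the curse of dimensionality has been removed or only moved to the training stage, and whether another method could make better use of \eqref{eq:composite}.

We answer both questions. If $\E$ is smooth, the link function $\S$ has H\"older smoothness $\alpha>0$, and neither is known, then the smallest error that can be guaranteed is
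\begin{equation}\label{eq:headline}
\max\left\{N^{-1/2-\alpha},\ \big(N^{-1/2-\alpha/d}\big)^2\right\},
\end{equation}
up to a factor $N^{o(1)}$, which is a power of $\log N$ for neural networks. The first term is the optimal error in one dimension. The second is the square of the optimal error in $d$ dimensions without a latent variable.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that an unbiased stratified estimator built on a trained encoder attains \eqref{eq:headline}, training included. The bound is stable when \eqref{eq:composite} holds only approximately.
\item We prove the matching lower bound for all randomized algorithms. It holds already for $\tanh$ networks with $2d$ hidden neurons.
\item We show that estimators whose nodes and weights do not depend on the model gain nothing from the latent variable.
\item For $\alpha>1/2$, we identify $N^{-1}$ as the best rate that holds in every dimension, and we obtain it with a constant that depends on the encoders only through their entropy.
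\item We establish the geometric fact behind the upper bound: two models of the form \eqref{eq:composite} cannot differ substantially on a very thin set alone, even if their encoders are unrelated.
\end{itemize}

\paragraph{Outline} Section~\ref{sec:method} describes the class of models and the estimator, and gives the dimension-free bound. Section~\ref{sec:smooth} proves the sharp rate for smooth encoders. Section~\ref{sec:lower} contains the lower bounds and the resulting optimality statement, Corollary~\ref{cor:main}. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Stratified sampling for models with a latent variable}\label{sec:method}

Unless stated otherwise, $d\ge2$, $N\ge2$, $\DD=[-1,1]^d$, and $\mu$ is uniform. Fix $\alpha>0$ and put $m=\lceil\alpha\rceil-1$. The set $\LL$ of \emph{links} consists of the functions $\S\colon\R\to\R$ with
\[
|\S^{(j)}|\le1\quad(0\le j\le m),\qquad|\S^{(m)}(t)-\S^{(m)}(t')|\le|t-t'|^{\alpha-m}.
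\]
On an interval of length $\eta$, a link is within $\eta^\alpha$ of its Taylor polynomial of degree $m$. Let $\EE$ be a family of \emph{encoders} $\E\colon\DD\to[-1,1]$. We call $\EE$ \emph{smooth} if $\sup_{\E\in\EE}\|\E\|_{C^r(\DD)}<\infty$ for every $r$. Critical points, plateaus and disconnected level sets are all allowed. The class of models is
\[
\QQ=\{\S\circ\E\colon\S\in\LL,\ \E\in\EE\},
\]
and its minimal error is
\[
e_N=\inf_{\widehat q}\ \sup_{\Q\in\QQ}\ \big(\Ex[(\widehat q-q)^2]\big)^{1/2}.
\]
The infimum runs over all measurable randomized algorithms that use at most $N$ values of $\Q$. They may be biased, and may choose their nodes adaptively anywhere in $\DD$. We write $e_N^\lin$ for the infimum over \emph{linear} estimators $\sum_{n=1}^Nw_n\Q(x_n)$, whose nodes and weights may be random but do not depend on $\Q$.

Let $\EE_N\subseteq\EE$ be a smallest net of radius $N^{-\max\{1,\alpha\}}$ in the uniform norm, and set
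\[
H_N=\log|\EE_N|+\log N.
\]
Replacing $\E$ by its nearest element of $\EE_N$ changes $\S\circ\E$ by at most $N^{-\alpha}$.

\begin{example}\label{ex:families}
The $\tanh$ networks with a fixed architecture and $W$ bounded parameters, scaled to take values in $[-1,1]$, form a smooth family. This is the type of encoder used in~\cite{GSZ25}. Discretizing the parameters gives $H_N=\mathcal O(W\log N)$. The lower bounds will only use the family $\EE^0$ of networks
\[
\E(x)=\frac1{2d}\sum_{j=1}^{2d}v_j\tanh(w_j\cdot x+b_j),\qquad|v_j|\le1,\quad\|w_j\|_\infty\le1,\quad|b_j|\le2 .
\]
A finite parameterization is not needed. By~\cite{KoT59}, a ball of $C^r(\DD)$ has $\delta$-nets of logarithmic size $\mathcal O(\delta^{-d/r})$, so $H_N=N^{o(1)}$ for every smooth family.
\end{example}

The natural benchmark is Bakhvalov's theorem~\cite{Bak59,Nov88}: on the unit ball of the H\"older space $C^\alpha([-1,1]^n)$, the minimal randomized error has exact order $N^{-1/2-\alpha/n}$, and linear estimators attain it. Hence $e_N\le e_N^\lin\le CN^{-1/2-\alpha/d}$ for smooth $\EE$.

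Sampling of models with an unknown latent variable has mainly been studied for linear encoders and for recovery in the uniform norm. If the coefficients of the encoder are nonnegative, adaptive queries achieve one-dimensional rates~\cite{CDD12}. Without such an assumption, the curse of dimensionality returns~\cite{MUV15,DoM21}. A doubled exponent appears in the lower bound of Mayer, Ullrich and Vyb\'iral~\cite{MUV15}, which uses functions supported on small caps of the ball. Grohs and Voigtlaender~\cite{GrV24} use narrow bumps to limit the rates of approximation and integration in spaces defined by ReLU networks. Our lower bound is of the same kind as these. Composite functions with nonlinear inner parts have been analyzed with noisy data~\cite{JLT09,Sch20}, where the noise prevents errors below $N^{-1/2}$ and so hides the regime studied here. See~\cite{KrU26} for a survey of optimal sampling. We are not aware of earlier matching bounds for $e_N$.

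\subsection{Encoder-based stratification}

Algorithm~\ref{alg} follows the construction of~\cite{GSZ25}, with strata of equal length in the latent variable and proportional allocation. As in the analysis of that paper, cost means the number of evaluations of $\Q$. Integrals of known functions, including the probabilities of the strata, are taken to be exact, and samples within a stratum are obtained by rejection.

\begin{algo}[Stratified estimator with a trained encoder]\label{alg}\leavevmode

\noindent\textbf{Input:} Bounded model $\Q$, families $\LL$ and $\EE$, training distribution $\nu$, integer $N$.

\noindent\textbf{Output:} Estimator $\widehat q_\sMC$ of $q$.
\begin{enumerate}[label=\arabic*:]
\item Evaluate $\Q$ at independent points $x_1,\dots,x_N\sim\nu$.
\item Choose, by any measurable rule, $\widehat\Q=\widehat\S\circ\widehat\E\in\QQ$ for which $\max_n|\Q(x_n)-\widehat\Q(x_n)|$ is within $N^{-\alpha}$ of its infimum over $\QQ$.
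\item Split $[-1,1]$ into $N$ intervals $I_j$ of equal length, and set $D_j=\widehat\E^{-1}(I_j)$. Discard the strata of probability zero.
\item Draw $N_j=\lceil N\mu(D_j)\rceil$ independent points $x^{(j)}_n\sim\mu|_{D_j}$ in each stratum.
\item With $Z=0$ if $\alpha\le1$, and $Z=\widehat\Q$ if $\alpha>1$, return
\[
\widehat q_\sMC=\Ex^\mu[Z(X)]+\sum_j\frac{\mu(D_j)}{N_j}\sum_{n=1}^{N_j}(\Q-Z)(x_n^{(j)}).
\]
\end{enumerate}
\end{algo}

For $\alpha\le1$ this is plain stratified sampling. For smoother links, the surrogate also serves as a control variate, which is the classical separation of the main part (see, e.g.,~\cite{KuR19}). A measurable rule for step 2 is to take the first suitable element of a countable dense subset of $\QQ$. The decoder of NeurAM plays no role.

The algorithm does not require $\Q\in\QQ$. We measure the misspecification by
\[
\sigma=\inf_{\Q'\in\QQ}\|\Q-\Q'\|_\infty,
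\]
and fix $\Q_0\in\QQ$ with $\|\Q-\Q_0\|_\infty\le\sigma+N^{-\alpha}$. By step 2,
\begin{equation}\label{eq:theta}
\vartheta:=\max_n|\widehat\Q(x_n)-\Q_0(x_n)|\le2\sigma+2N^{-\alpha}.
\end{equation}
A routine computation reduces the variance to the training error.

\begin{lemma}\label{lem:variance}
The estimator $\widehat q_\sMC$ is unbiased, uses at most $3N$ evaluations of $\Q$, and satisfies
\[
\Var[\widehat q_\sMC]\le\frac{10}N\left(\sigma^2+N^{-2\alpha}+\Ex\|\widehat\Q-\Q_0\|^2_{L^2(\mu)}\right).
\]
\end{lemma}
\begin{proof}
We have $\sum_jN_j\le2N$. Given the training data, the estimator is unbiased. Since $N_j\ge N\mu(D_j)$, its conditional variance is at most $N^{-1}\sum_j\int_{D_j}(\Q-Z-z_j)^2\,d\mu$, for any numbers $z_j$. If $\alpha>1$, take $z_j=0$. Otherwise, let $z_j$ be the value of $\widehat\S$ at the midpoint of $I_j$. In both cases $|Z+z_j-\widehat\Q|\le N^{-\alpha}$ on $D_j$. The conditional variance is thus at most $2N^{-1}(\|\Q-\widehat\Q\|_{L^2(\mu)}^2+N^{-2\alpha})$, and the triangle inequality gives the claim.
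\end{proof}

\subsection{Training error and a dimension-free bound}

In this subsection $\mu$ and $\nu$ are arbitrary, $\EE$ is any family of measurable encoders with $H_N<\infty$, and all constants depend only on $\alpha$. Set
\[
\kappa=A\,H_N/N,
\]
where the constant $A\ge2$ is fixed in the next proof. Note that $\kappa\ge1/N$.

For a power of two $\eta\le1$, split $[-1,1]$ into \emph{bins} of length $\eta$. Given an encoder $\E$, call a bin $I$ \emph{heavy} if $\nu(\E\in I)>2\kappa$. The \emph{core} is the union of all runs of $2m+1$ consecutive heavy bins. Let $n(\E,\eta)$ be the number of bins outside the core that meet the range of $\E$.

The usual union bound over hypotheses consistent with the data~\cite{BEH87} allows an exceptional set of mass $\kappa$ in every bin. The next lemma shows that a single such set suffices for the entire core.

\begin{lemma}\label{lem:tail}
There is a constant $C_1\ge1$ such that the following holds with probability at least $1-N^{-2\alpha}$. Let $\E\in\EE_N$ be nearest to $\widehat\E$. For every power of two $\eta\in[1/N,1]$ with $\eta^\alpha\ge\vartheta$,
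\[
\nu\big(|\widehat\Q-\Q_0|>C_1\eta^\alpha\big)\le\kappa\,\big(1+n(\E,\eta)\big).
\]
\end{lemma}
\begin{proof}
We first list some sets that do not depend on the training points. By rounding Taylor coefficients, we obtain a set $\mathcal P$ of at most $N^C$ polynomials such that, on each bin of length $\eta\ge1/N$, each link is within $2\eta^\alpha$ of an element of $\mathcal P$. For each $\E\in\EE_N$, each power of two $\eta\in[1/N,1]$, each bin $I$, and each $P\in\mathcal P$, we list the set
\[
T(\E,I,P)=\{x\colon\E(x)\in I,\ |\Q_0(x)-P(\E(x))|>4\eta^\alpha\}.
\]
Call a link $\S$ \emph{compatible} with $(\E,\eta)$ if
\[
\nu\big(\E\in I,\ |\Q_0-\S\circ\E|>6\eta^\alpha\big)\le\kappa\qquad\text{for every bin }I.
\]
Each heavy bin contains a point at which two given compatible links differ by at most $12\eta^\alpha$. In a run of $2m+1$ heavy bins, taking every other bin yields $m+1$ such points at mutual distances at least $\eta$. By Taylor's formula and Lagrange interpolation, the two links differ by at most $C_0\eta^\alpha$ on the run, and therefore on the core. If a compatible link exists, we fix one, denoted $\S_{\E,\eta}$, and also list
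\[
T(\E,\eta)=\{x\colon\E(x)\text{ is in the core},\ |\Q_0(x)-\S_{\E,\eta}(\E(x))|>(C_0+2)\eta^\alpha\}.
\]
The list has at most $|\EE_N|N^C$ members, and a set of mass greater than $\kappa$ is missed by all training points with probability at most $e^{-AH_N}$. Hence, for $A$ large enough, with probability at least $1-N^{-2\alpha}$ every listed set without training points has mass at most $\kappa$.

Suppose this event occurs, and let $\E$ and $\eta$ be as in the statement. At the training points,
\begin{equation}\label{eq:fit}
|\Q_0-\widehat\S\circ\E|\le\vartheta+N^{-\alpha}\le2\eta^\alpha .
\end{equation}
If $P\in\mathcal P$ approximates $\widehat\S$ on the bin $I$, then $T(\E,I,P)$ contains no training point. It follows that $\widehat\S$ is compatible with $(\E,\eta)$. Thus $|\widehat\S-\S_{\E,\eta}|\le C_0\eta^\alpha$ on the core, and by \eqref{eq:fit} the set $T(\E,\eta)$ contains no training point either. Consequently, $|\widehat\Q-\Q_0|\le(2C_0+3)\eta^\alpha$ on the preimage of the core, except on a set of mass at most $\kappa$. On the preimage of each remaining bin, compatibility gives $|\widehat\Q-\Q_0|\le7\eta^\alpha$ except on a set of mass at most $\kappa$.
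\end{proof}

To pass to the mean squared error, let $h=\widehat\Q-\Q_0$, and let $\eta_1\le\eta_2$ be powers of two with $\|h\|_\infty\le C\eta_2^\alpha$. Splitting according to the size of $|h|$ gives
\begin{equation}\label{eq:layers}
\|h\|_{L^2(\nu)}^2\le C'\eta_1^{2\alpha}+C'\sum_{\eta_1\le\eta\le\eta_2}\eta^{2\alpha}\,\nu(|h|>C_1\eta^\alpha),
\end{equation}
where the sum runs over powers of two.

\begin{theorem}\label{thm:free}
Let $\alpha\ne1/2$, let $\mu$ be any input distribution, and run Algorithm~\ref{alg} with $\nu=\mu$. Then, with $C$ depending only on $\alpha$,
\[
\Var[\widehat q_\sMC]\le\frac CN\left(\sigma^2+\Big(\frac{H_N}N\Big)^{\min\{2\alpha,1\}}\right).
\]
\end{theorem}
\begin{proof}
We always have $|h|\le2$, so the complement of the event in Lemma~\ref{lem:tail} contributes at most $4N^{-2\alpha}$ to $\Ex\|h\|_{L^2(\mu)}^2$. On the event, we claim that $\|h\|_{L^2(\mu)}^2\le C(\vartheta^2+\kappa^{\min\{2\alpha,1\}})$. Let $\eta_1$ be the smallest power of two with $\eta_1\ge\kappa$ and $\eta_1^\alpha\ge\vartheta$. If $\eta_1>1$, the claim is trivial. Otherwise, it follows from \eqref{eq:layers} with $\eta_2=1$, because $n(\E,\eta)\le2/\eta$. We conclude by \eqref{eq:theta} and Lemma~\ref{lem:variance}.
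\end{proof}

For a model in $\QQ$ with a Lipschitz link and a network with $W$ parameters, the error is thus $\mathcal O(\sqrt{W\log N}/N)$. This bound uses only the standard part of Lemma~\ref{lem:tail}. To go below $1/N$, we must show that few bins lie outside the core, and that the error is small on the exceptional sets as well.

\section{Analysis of the variance for smooth encoders}\label{sec:smooth}

Let $\EE$ now be smooth. We take as training distribution $\nu$ the law of $(\cos\xi_1,\dots,\cos\xi_d)$, where $\xi$ is uniform on $[0,2\pi]^d$. This puts more points near the boundary, and $\mu\le(\pi/2)^d\nu$. Uniform training points would miss, with constant probability, a bump of height of order $N^{-\alpha/d}$ in a corner of $\DD$.

Throughout this section, we compose all functions with the cosine map and keep their names. Encoders then become periodic functions on $\R^d$ with uniformly bounded derivatives of each order, and $\nu$ becomes the normalized Lebesgue measure on a period cell. We write $|\cdot|$ for Lebesgue measure. Constants may depend on $d$, $\alpha$, and the bounds on the derivatives.

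\subsection{Volume of the strata}

We need two lower bounds for the volume between nearby level sets. The first is global, and will show that bins which are not heavy occur only near the ends of the range.

\begin{lemma}\label{lem:global}
Let $\E\in\EE$ have range $[e_-,e_+]$. Let $I\subset[e_-,e_+]$ be an interval of length $\eta$ whose distance $\tau$ from $\{e_-,e_+\}$ is at least $\eta$. Then $\nu(\E\in I)\ge c\,\eta\,\tau^{d/2-1}$.
\end{lemma}
\begin{proof}
Let $B\ge1$ bound the norm of the Hessian. Taylor's formula at the points $x\pm\nabla\E(x)/B$ gives the classical inequality
\[
|\nabla\E(x)|^2\le2B\min\{\E(x)-e_-,\ e_+-\E(x)\}.
\]
Hence $|\nabla\E|\le2\sqrt{B\tau}$ on $\{\E\in I\}$. Let $x_\pm$ be points of a period cell with $\E(x_\pm)=e_\pm$. They are critical points, so $|\E(x_\pm+w)-e_\pm|\le\tau/2$ for $|w|\le\sqrt{\tau/B}$. Along the segment from $x_-+w$ to $x_++w$, the encoder therefore crosses all of $I$, and this takes a length of at least $\eta/(2\sqrt{B\tau})$. Integrating over such $w$ orthogonal to $x_+-x_-$ gives a volume of at least $c\,\tau^{(d-1)/2}\eta/\sqrt\tau$. The segments meet only a bounded number of period cells, and the claim follows.
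\end{proof}

The second bound is local.

\begin{lemma}\label{lem:local}
Let $G$ be a $C^2$ function on the ball of radius $R$ about $0\in\R^d$, with Hessian norm at most $B$, and let $b=|\nabla G(0)|$. For $0<\delta\le1$,
\[
\big|\{|G-G(0)|\le\delta\}\big|\ge c(d,B,R)\min\{\delta^{d/2},\ \delta/b\}.
\]
\end{lemma}
\begin{proof}
If $b\le\sqrt\delta$, the set contains a ball of radius $c\sqrt\delta$. Otherwise, let $u=\nabla G(0)/b$ and $\ell=c'\min\{b,1\}$, with $c'$ so small that $2\ell\le R$ and $4B\ell\le b$. Then $b/2\le\partial_uG\le2b$ on the ball of radius $2\ell$. For $w\perp u$ with $|w|\le\ell$, we have $|G(w)-G(0)|\le b\ell/4$. Thus the line $w+\R u$ meets the level $G(0)$ within distance $\ell/2$ of $w$, and it stays in the set for a length of at least $\min\{\ell/2,\delta/(2b)\}\ge c\delta/b$. The volume is at least $c\,\ell^{d-1}\delta/b$. For $b\ge1$ this is a multiple of $\delta/b$. For $b<1$ it is a multiple of $\delta b^{d-2}\ge\delta^{d/2}$.
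\end{proof}

\subsection{Comparison of two encoders}

The trained encoder need not be close to the true one, since the data carry no information about $\E$ where $\S$ is flat. We must therefore compare models with unrelated encoders. Set
\[
k=4(m+1),\qquad p=\max\{d/2,\ 1+1/k\}.
\]
Thus $p=d/2$ for $d\ge3$, and for all $d\ge2$ we have
\begin{equation}\label{eq:p}
p\ge1+(d-1)/k .
\end{equation}
In this subsection, $h=\S_1\circ\E_1-\S_2\circ\E_2$ is the difference of any two elements of $\QQ$, $0<\eta\le1$, and $\epl\ge\eta^\alpha$.

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BrG73} in the following form. If a polynomial is bounded by $1$ in absolute value on half of the volume of a ball, then it is bounded on the whole ball by a constant depending only on its degree and on the dimension.

\begin{lemma}\label{lem:remez}
Let $U$ be a ball in $\R^n$, $n\le d$, and let $\Gamma\colon U\to\R^d$ be a polynomial map of degree at most $k$. Suppose that $\Gamma(U)$ has diameter at most $\Lambda\eta^{1/k}$, and that $\E_1$ and $\E_2$ oscillate by at most $\Lambda\eta$ on $\Gamma(U)$. If $|h\circ\Gamma|\le\epl$ on half of $U$, then $|h\circ\Gamma|\le C_\Lambda\epl$ on $U$.
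\end{lemma}
\begin{proof}
Fix $x\in\Gamma(U)$. Replace $\S_i$ by its Taylor polynomial of degree $m$ at $\E_i(x)$. Then replace $\E_i$ by its Taylor polynomial of degree $k(m+1)$ at $x$. On $\Gamma(U)$, each replacement changes $h$ by at most $C_\Lambda\eta^\alpha$. So $h\circ\Gamma$ is within $C_\Lambda\epl$ of a polynomial of bounded degree, to which the Remez inequality applies.
\end{proof}

The next result is the main step of the analysis.

\begin{proposition}\label{pro:thick}
There are constants $c_0,C>0$ such that
\[
\nu(|h|>\epl)\le c_0\,\eta^p\qquad\text{implies}\qquad\|h\|_\infty\le C\epl .
\]
\end{proposition}

H\"older regularity alone would require the much smaller threshold $\eta^d$. It is also not enough to examine the set on which both encoders stay within $\eta$ of their values at a point. In coordinates $(y,z)\in\R^{d-1}\times\R$, take $\E_1=z$ and $\E_2=z+|y|^2$. At the origin this set has volume of order $\eta^{(d+1)/2}$, which is too small. We will go around such a point on a closed path that alternates between level sets of $\E_1$ and $\E_2$. The alternating sum of $h$ over the vertices of such a path vanishes. This identity is classical for sums of two ridge functions (see, e.g.,~\cite{BrP93}). The difficulty here is to find paths whose other vertices avoid an arbitrary set of small measure.

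\begin{proof}
Call a point \emph{bad} if $|h|>\epl$ there. After a translation, it suffices to bound $|h(0)|$. By symmetry, assume that $a:=|\nabla\E_1(0)|\ge|\nabla\E_2(0)|$. We will choose constants $K_1$, $\theta$, $K_2$ and $c_0$, in this order. No other constant depends on $c_0$.

If $a\le K_1\sqrt\eta$, both encoders oscillate by $\mathcal O(\eta)$ on the ball of radius $\sqrt\eta$. Since $p\ge d/2$, at most half of this ball is bad when $c_0$ is small, and Lemma~\ref{lem:remez} applies. From now on let $a>K_1\sqrt\eta$, and put
\[
t=\eta/a^2,\qquad r=t^{1/k}.
\]
Both numbers are as small as we wish if $K_1$ is large.

\emph{Step 1: straightening the first encoder.} Rotate so that $\nabla\E_1(0)$ points along the last axis, and define $F_i(x)=a^{-2}(\E_i(ax)-\E_i(0))$. As $a$ is bounded above, the derivatives of $F_1$ and $F_2$ of each order are uniformly bounded on the unit ball. Moreover, $\nabla F_1(0)$ is the last unit vector. The implicit function theorem gives a constant $\rho>0$ and a function $\zeta(y,z)$, defined for $y\in\R^{d-1}$ and $z\in\R$ with $|y|,|z|\le\rho$, such that
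\[
F_1(y,\zeta(y,z))=z,\qquad\zeta(0,0)=0,\qquad\tfrac12\le\partial_z\zeta\le2 .
\]
The functions $\zeta$ and $\varphi(y,z):=F_2(y,\zeta(y,z))$ have uniformly bounded derivatives of each order, and $\varphi(0,0)=0$. With $g_i(v)=\S_i(\E_i(0)+a^2v)$, we have
\begin{equation}\label{eq:chart}
\widetilde h(y,z):=h(ay,a\zeta(y,z))=g_1(z)-g_2(\varphi(y,z)).
\end{equation}
By $2p\ge d$ and \eqref{eq:p}, the measure of the bad set in the coordinates $(y,z)$ is at most
\begin{equation}\label{eq:bad}
Cc_0\,\eta^pa^{-d}\le C'c_0\,t^p\le C'c_0\min\{t^{d/2},\ t\,r^{d-1}\}.
\end{equation}

\emph{Step 2: regular lines.} Let $U_r=\{|y|\le r\}$. Call $y\in U_r$ \emph{regular} if the set of $z\in[-\rho,\rho]$ for which $(y,z)$ is bad has length at most $t/8$. By \eqref{eq:bad},
\begin{equation}\label{eq:irregular}
|\{y\in U_r\colon y\text{ is not regular}\}|\le Cc_0\,r^{d-1}.
\end{equation}
Fix a regular $y$. A $z$-interval of length $t$ corresponds, in the original coordinates, to a straight segment of length between $at/2$ and $2at\le2\sqrt\eta$. On this segment both encoders oscillate by $\mathcal O(a^2t)=\mathcal O(\eta)$, and the bad part has length at most $at/4$. Lemma~\ref{lem:remez} yields
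\begin{equation}\label{eq:lines}
|\widetilde h(y,z)|\le C\epl\qquad\text{for all regular }y\text{ and all }|z|\le\rho .
\end{equation}

Let $P$ be the Taylor polynomial of $\varphi(\cdot,0)$ of degree $k-1$ at $0$, and let $\omega=\max_{U_r}|P|$. Then $\omega\le Cr$. Since $r^k=t$, the derivatives of order $j=0,1,2$ of $\varphi(\cdot,0)-P$ are at most $Ctr^{-j}$ on $U_r$. The number $\omega$ measures how much the second encoder varies along a level set of the first.

\emph{Step 3: the case $\omega\le K_2t$.} Let $\Pi$ be the Taylor polynomial of $\zeta(\cdot,0)$ of degree $k-1$ at $0$. On $U_r$ it is within $Ct$ of $\zeta(\cdot,0)$, so $\Pi(y)=\zeta(y,z(y))$ with $|z(y)|\le2Ct\le\rho$. Consider the polynomial map $\Gamma(y)=(ay,a\Pi(y))$. Both encoders oscillate by $\mathcal O(\eta)$ on $\Gamma(U_r)$, and this set has diameter at most $Car\le C'\eta^{1/k}$. By \eqref{eq:irregular} and \eqref{eq:lines}, $|h\circ\Gamma|\le C\epl$ on half of $U_r$. As $\Gamma(0)=0$, Lemma~\ref{lem:remez} gives $|h(0)|\le C'\epl$.

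In the remaining steps, $\omega>K_2t\ge t$.

\emph{Step 4: points near the level $\varphi=0$ that are not bad.} Put $\bar\omega=\min\{\omega,r^2\}$, so that $\bar\omega\ge t$. By equivalence of norms on polynomials, the derivatives of $P$ of order $j$ are at most $C\omega r^{-j}$ on $U_r$. Combining this with the uniform bounds on the second and third derivatives of $\varphi$, we obtain
\begin{equation}\label{eq:markov}
|\nabla_y\varphi|\le C\omega/r,\qquad|\nabla_y^2\varphi|\le C\bar\omega/r^2\qquad\text{for }|y|\le r,\ |z|\le\bar\omega/r .
\end{equation}
Therefore the function $G(y,z)=\varphi(ry,\bar\omega z/r)/\bar\omega$, defined for $|y|,|z|\le1$, has Hessian norm at most $C$ and gradient norm at most $C/r$.

Let $\theta\in(0,1)$. Equivalence of norms also gives $\max_{|y|\le\theta r/2}|P|\ge c_\theta\omega$. If $K_2$ is large, it follows that $|\varphi(\cdot,0)|$ exceeds $mt$ somewhere on $\{|y|\le\theta r/2\}$. Hence, for some sign $\iota\in\{-1,1\}$, the function $\varphi(\cdot,0)$ takes each of the values $\iota jt$, $j=0,\dots,m$, on this ball. Apply Lemma~\ref{lem:local} to $G$ around each corresponding point, with $R=\theta/2$ and $\delta=t/(3\bar\omega)$. After undoing the scaling, we find that the set
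\begin{equation}\label{eq:target}
\{(y,z)\colon|y|\le\theta r,\ |z|\le\theta\bar\omega/r,\ |\varphi(y,z)-\iota jt|\le t/3\}
\end{equation}
has measure at least
\[
c_\theta\,\bar\omega\,r^{d-2}\min\{(t/\bar\omega)^{d/2},\ rt/\bar\omega\}\ge c_\theta\min\{t^{d/2},\ t\,r^{d-1}\},
\]
where we used $\bar\omega\le r^2$. By \eqref{eq:bad}, if $c_0$ is small, the set \eqref{eq:target} contains a point $(y_j,z_j)$ that is not bad. Writing $v_j=\varphi(y_j,z_j)$, this means that
\begin{equation}\label{eq:notbad}
|g_1(z_j)-g_2(v_j)|\le\epl,\qquad j=0,\dots,m .
\end{equation}

\emph{Step 5: closing the path.} Fix $j$, and let $\Delta(y)=\varphi(y,z_j)-\varphi(y,0)$. Its gradient is at most $C|z_j|\le C\theta\omega/r$. By \eqref{eq:markov} and \eqref{eq:target}, $|\Delta(y_j)|\le(m+1)t+C\theta\omega$. The constants here do not depend on $\theta$ or $K_2$. Choosing $\theta$ small and then $K_2$ large, we get
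\begin{equation}\label{eq:Delta}
|\Delta|\le\omega/8\qquad\text{on }U_r .
\end{equation}
Take $y^*\in U_r$ with $|P(y^*)|=\omega$. For $|w|\le\theta r$, the segment $L_w$ from $w$ to $(1-\theta)y^*+w$ lies in $U_r$. The values of $\varphi(\cdot,0)$ at its ends differ by at least $\omega-C\theta\omega-Ct$, which we may assume to be at least $\omega/2$. By \eqref{eq:Delta}, the intervals $\varphi(L_w,0)$ and $\varphi(L_w,z_j)$ share an interval of length $\omega/4$.

Averaging over $w$ and using \eqref{eq:irregular}, we find a segment $L_w$ whose nonregular points have total length at most $C_\theta c_0r$. By \eqref{eq:markov}, the images of these points under $\varphi(\cdot,0)$ and $\varphi(\cdot,z_j)$ have total length at most $C'_\theta c_0\omega$. This is less than $\omega/4$ for small $c_0$. Hence there are regular points $y'$ and $y''$ with
\[
\varphi(y',0)=\varphi(y'',z_j).
\]
The corresponding values of $g_2$ cancel in \eqref{eq:chart}, and \eqref{eq:lines} gives
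\[
|g_1(0)-g_1(z_j)|=|\widetilde h(y',0)-\widetilde h(y'',z_j)|\le C\epl .
\]
Together with \eqref{eq:notbad}, this shows that $|g_2(v_j)-g_1(0)|\le C\epl$ for $j=0,\dots,m$. The points $v_j$ are at mutual distances at least $t/3$ and lie in $[-(m+1)t,(m+1)t]$. On this interval, $g_2$ is within $C(a^2t)^\alpha\le C\epl$ of a polynomial of degree $m$. Lagrange interpolation then gives $|h(0)|=|g_1(0)-g_2(0)|\le C\epl$, which completes the proof.
\end{proof}

\subsection{Convergence rate of the estimator}

We can now combine the probabilistic and the geometric estimates.

\begin{theorem}\label{thm:upper}
Let $\EE$ be smooth, and run Algorithm~\ref{alg} with the training distribution $\nu$ of this section. For every bounded measurable model $\Q$, the estimator is unbiased, uses at most $3N$ evaluations, and satisfies
\[
\Var[\widehat q_\sMC]\le\frac{C\sigma^2}N+\frac{C\log N}N\left[\Big(\frac{H_N}N\Big)^{2\alpha}+\Big(\frac{H_N}N\Big)^{1+4\alpha/d}\right].
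\]
The constant $C$ does not depend on $\Q$ or $N$.
\end{theorem}
\begin{proof}
Let $h=\widehat\Q-\Q_0$. As in the proof of Theorem~\ref{thm:free}, and since $\mu\le(\pi/2)^d\nu$, it suffices to show that on the event of Lemma~\ref{lem:tail},
\begin{equation}\label{eq:goal}
\|h\|_{L^2(\nu)}^2\le C\vartheta^2+C\log N\,\big(\kappa^{2\alpha}+\kappa^{1+4\alpha/d}\big).
\end{equation}

We first count the bins outside the core. By Lemma~\ref{lem:global}, a bin in the range of $\E$ at distance $\tau\ge\eta$ from its ends is heavy if $c\eta\tau^{d/2-1}>2\kappa$. The bins with this property are consecutive, so they all lie in the core unless there are at most $2m$ of them. For $d\ge3$, it follows that
\[
n(\E,\eta)\le C+C\eta^{-1}(\kappa/\eta)^{2/(d-2)}.
\]
For $d=2$, it follows that $n(\E,\eta)\le C$ whenever $\eta\ge C_2\kappa$, for a suitable $C_2\ge1$. Let $\eta_1$ be the smallest power of two with $\eta_1\ge C_2\kappa$ and $\eta_1^\alpha\ge\vartheta$. Then $\eta_1^{2\alpha}\le C(\vartheta^2+\kappa^{2\alpha})$, and Lemma~\ref{lem:tail} gives
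\begin{equation}\label{eq:tail}
\nu(|h|>C_1\eta^\alpha)\le C_3\left(\kappa+(\kappa/\eta)^{d/(d-2)}\right)
\end{equation}
for all powers of two $\eta\in[\eta_1,1]$. Here and below, the second term is omitted when $d=2$.

Next, we bound $h$ uniformly. Let $\eta_2$ be the smallest power of two with $\eta_2\ge\eta_1$ and $\eta_2\ge\Lambda\kappa^{1/p}$, where $\Lambda\ge1$ is chosen so that $c_0\Lambda^p\ge2C_3$. If $\eta_2>1$, then $\vartheta$ or $\kappa$ exceeds a positive constant, and \eqref{eq:goal} is trivial. Otherwise, at $\eta=\eta_2$ the right-hand side of \eqref{eq:tail} is at most $2C_3\kappa\le c_0\eta_2^p$. Proposition~\ref{pro:thick} then gives
\[
\|h\|_\infty\le C\eta_2^\alpha .
\]
If $\eta_2=\eta_1$, this proves \eqref{eq:goal}. If not, then $\eta_2\le2\Lambda\kappa^{1/p}$, and we insert \eqref{eq:tail} into \eqref{eq:layers}. The sum has $\mathcal O(\log N)$ terms. Both $\eta^{2\alpha}\kappa$ and $\eta^{2\alpha}(\kappa/\eta)^{d/(d-2)}$ are monotone in $\eta$, so on $[\kappa,\eta_2]$ they are bounded by their values at the endpoints. We obtain
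\[
\|h\|_{L^2(\nu)}^2\le C\vartheta^2+C\log N\,\big(\kappa^{2\alpha}+\kappa^{1+2\alpha/p}\big).
\]
For $d\ge3$ this is \eqref{eq:goal}. For $d=2$ we have $1+2\alpha/p\ge1+2\alpha-2\alpha/k\ge2\alpha$, so the last term is dominated by $\kappa^{2\alpha}$, and \eqref{eq:goal} holds again.
\end{proof}

\begin{remark}
If $f$ is $1$-Lipschitz, the variance of $f(\Q)$ in any stratum is at most that of $\Q$. For $\alpha\le1$, the same strata and evaluations therefore estimate $\Ex^\mu[f(\Q(X))]$ without bias and with the same variance bound. In particular, every moment of a model in $\QQ$ is estimated at the rate \eqref{eq:headline}. The extension to higher moments is one of the directions suggested in~\cite[Section 5]{GSZ25}.
\end{remark}

\section{Lower bounds and comparison with other estimators}\label{sec:lower}

We return to the original coordinates on $\DD$, and assume that $\EE$ contains the family $\EE^0$ of Example~\ref{ex:families}. In particular, it contains $\tanh(w\cdot x)$ for $\|w\|_1\le1$. Since $\tanh$ has a smooth inverse on a neighborhood of $[-\tanh1,\tanh1]$, there is a constant $c>0$ such that
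\begin{equation}\label{eq:ridge}
x\mapsto c\,g(w\cdot x)\quad\text{belongs to }\QQ\qquad\text{for all }g\in\LL,\ \|w\|_1\le1 .
\end{equation}

\subsection{Arbitrary randomized algorithms}

The second term of \eqref{eq:headline} comes from a bump located at the unknown maximum of the encoder.

\begin{theorem}\label{thm:lower}
If $\EE\supseteq\EE^0$, then $e_N\ge c\max\{N^{-1/2-\alpha},\ N^{-1-2\alpha/d}\}$.
\end{theorem}
\begin{proof}
By \eqref{eq:ridge}, the class $\QQ$ contains a ball of $C^\alpha([-1,1])$, viewed as functions of the first coordinate. The first bound is then Bakhvalov's theorem in one dimension.

For the second, let
\[
\beta(u)=\tanh(u+1)-\tanh(u-1)=\frac{2\sinh2}{\cosh2u+\cosh2},\qquad\E_a(x)=\frac1{2d}\sum_{j=1}^d\beta(x_j-a_j).
\]
For $a\in\DD$ we have $\E_a\in\EE^0$, and $c|x-a|^2\le\E_a(a)-\E_a(x)\le C|x-a|^2$ on $\DD$. Choose $2N$ disjoint balls in $\DD$, with centers $a^{(i)}$ and radius $\delta=cN^{-1/d}$. Let $\psi\ge0$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. With $\eta=c'\delta^2$, define
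\[
\Q_i(x)=c''\eta^\alpha\,\psi\!\left(\frac{\E_{a^{(i)}}(x)-\E_{a^{(i)}}(a^{(i)})}\eta\right).
\]
For small $c'$ and $c''$, both $\Q_i$ and $-\Q_i$ belong to $\QQ$ and are supported in the $i$-th ball. The expectation $q_i$ of $\Q_i$ is at least $c\,\eta^{\alpha+d/2}\ge cN^{-1-2\alpha/d}$.

Run any algorithm on the zero model. It visits at most $N$ balls, so some ball $i$ is missed with probability at least $1/2$. On this event, the algorithm returns the same number for $\Q_i$ and for $-\Q_i$. Its mean squared error on one of these two models is therefore at least $q_i^2/2$.
\end{proof}

\subsection{Linear estimators}

Cartesian stratification with a fixed allocation, Latin hypercube sampling, and randomized quasi-Monte Carlo are all linear. The experiments in~\cite[Section 4.6]{GSZ25} show the last two losing their advantage on the model $\sin(x_1+\dots+x_d)$ as $d$ grows. Models of this type limit every linear estimator. The proof combines Barron's use of ridge sinusoids against linear methods~\cite{Bar93} with a test function that is a sum of squares, a familiar device in lower bounds for quadrature (see, e.g.,~\cite{KrV23}).

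\begin{proposition}\label{pro:linear}
If $\EE\supseteq\EE^0$, then $e_N^\lin\ge cN^{-1/2-\alpha/d}$.
\end{proposition}
\begin{proof}
Let $J=\lceil(2N)^{1/d}\rceil$ and $\chi_\ell(x)=\exp(i\pi\ell\cdot x)$ for $\ell\in\mathbb Z^d$. Fix a realization of the nodes and weights, and let $\mathcal R(f)=\int f\,d\mu-\sum_nw_nf(x_n)$. In the span of $\{\chi_\ell\colon\ell\in\{0,\dots,J\}^d\}$, the functions that vanish at all nodes form a subspace of dimension at least $(J+1)^d/2$. For an orthonormal basis $(u_j)$ of this subspace, set $f=(J+1)^{-d}\sum_j|u_j|^2$. Then $\mathcal R(f)\ge1/2$, and completing the basis shows that $0\le f\le1$. The frequencies of $f$ satisfy $\|\ell\|_\infty\le J$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{\|\ell\|_\infty\le J}|\mathcal R(\chi_\ell)|^2\ge\frac14 .
\]
Take expectations. The sum has $\mathcal O(N)$ terms, so one of the functions $\cos(\pi\ell\cdot x)$ and $\sin(\pi\ell\cdot x)$ has mean squared error at least $c/N$. By \eqref{eq:ridge} with $w=\ell/(dJ)$, this function belongs to $\QQ$ after multiplication by $cJ^{-\alpha}$.
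\end{proof}

\subsection{Optimal rates and the critical dimension}

Collecting the bounds, we obtain the result announced in the introduction.

\begin{corollary}\label{cor:main}
Let $d\ge2$ and $\alpha>0$, and let $\EE$ be any smooth family containing $\EE^0$. Then
\[
e_N=N^{-\min\{1/2+\alpha,\ 1+2\alpha/d\}+o(1)},\qquad e_N^\lin\asymp N^{-1/2-\alpha/d}.
\]
Algorithm~\ref{alg} attains the first rate. For networks of fixed architecture with bounded parameters, the factor $N^{o(1)}$ lies between a positive constant and a power of $\log N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\sigma=0$ and with $\lfloor N/3\rfloor$ in place of $N$, and bound the entropy as in Example~\ref{ex:families}. The remaining inequalities are Theorem~\ref{thm:lower}, Proposition~\ref{pro:linear}, and Bakhvalov's upper bound.
\end{proof}

The one-dimensional exponent is thus attainable exactly when $d(2\alpha-1)\le4\alpha$. For $\alpha\le1/2$ this holds in every dimension. For $\alpha>1/2$, the optimal exponent decreases to $1$ as $d\to\infty$, so the exponent in Theorem~\ref{thm:free} is the best one that is valid for all $d$. For Lipschitz links, the exponents of the root mean squared error are the following.

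\begin{center}
\begin{tabular}{l|ccc}
\toprule
& $2\le d\le4$ & $d\ge5$ & $d\to\infty$\\
\midrule
Best linear estimator & $1/2+1/d$ & $1/2+1/d$ & $1/2$\\
Trained encoder (optimal among all algorithms) & $3/2$ & $1+2/d$ & $1$\\
Encoder known in advance & $3/2$ & $3/2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The factor $2$ in $2\alpha/d$ is due to the smoothness of the encoder. Let $\alpha\le1$, and let $\EE$ be uniformly Lipschitz with $H_N=N^{o(1)}$. Assume that it contains $x\mapsto x_1$ and the functions $x\mapsto-\|x-a\|_1/(2d)$, $a\in\DD$, which are ReLU networks with at most $2d$ neurons. Then the optimal exponent is $\min\{1/2+\alpha,\,1+\alpha/d\}$. Indeed, the proof of Lemma~\ref{lem:global}, with $|w|\le c\tau$ and the Lipschitz bound on $\E$, gives $c\eta\tau^{d-1}$. Proposition~\ref{pro:thick} holds with $p=d$ by H\"older continuity. The proof of Theorem~\ref{thm:upper} then applies with $d/(d-1)$ in place of $d/(d-2)$. In the proof of Theorem~\ref{thm:lower}, one takes $\eta=c'\delta$.
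\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal convergence exponent for integrating a model that depends on its inputs through one unknown smooth latent variable. Training an encoder and stratifying along it, with the surrogate as a control variate when $\alpha>1$, attains this exponent. The procedure squares the error of the best linear estimator until the one-dimensional limit is reached. For Lipschitz links, the cost of finding the latent variable changes the exponent from dimension five on, but never brings it below twice that of Monte Carlo.

The analysis counts model evaluations only. It assumes that the training problem is solved almost to global optimality over links of prescribed smoothness, and it does not show that gradient descent achieves this. In addition, the constant in Theorem~\ref{thm:upper} depends on $d$, so Theorem~\ref{thm:free} is the more informative bound for moderate budgets in high dimensions.

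Two extensions seem natural. The first concerns encoders of finite smoothness, whose entropy is polynomial and should add a third term to \eqref{eq:headline}. The second concerns latent spaces of dimension greater than one. There the main obstacle is an analogue of Proposition~\ref{pro:thick}, since our closed paths are found by intersecting intervals of latent values.

\begin{thebibliography}{99}

\bibitem{Bak59} N.~S. Bakhvalov, \emph{On the approximate calculation of multiple integrals}, J. Complexity, 31 (2015), pp.~502--516. Russian original, 1959.

\bibitem{Bar93} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{BEH87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Occam's razor}, Inform. Process. Lett., 24 (1987), pp.~377--380.

\bibitem{BrP93} D.~Braess and A.~Pinkus, \emph{Interpolation by ridge functions}, J. Approx. Theory, 73 (1993), pp.~218--236.

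\bibitem{BrG73} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7 (1973), pp.~345--356.

\bibitem{CDD12} A.~Cohen, I.~Daubechies, R.~DeVore, G.~Kerkyacharian, and D.~Picard, \emph{Capturing ridge functions in high dimensions from point queries}, Constr. Approx., 35 (2012), pp.~225--243.

\bibitem{DoM21} B.~Doerr and S.~Mayer, \emph{The recovery of ridge functions on the hypercube suffers from the curse of dimensionality}, J. Complexity, 63 (2021).

\bibitem{EFJ11} P.~\'Etor\'e, G.~Fort, B.~Jourdain, and E.~Moulines, \emph{On adaptive stratification}, Ann. Oper. Res., 189 (2011), pp.~127--154.

\bibitem{GSZ25} G.~Geraci, D.~E. Schiavazzi, and A.~Zanoni, \emph{Enabling stratified sampling in high dimensions via nonlinear dimensionality reduction}, arXiv:2506.08921, 2025.

\bibitem{GrV24} P.~Grohs and F.~Voigtlaender, \emph{Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces}, Found. Comput. Math., 24 (2024).

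\bibitem{Hab66} S.~Haber, \emph{A modified Monte-Carlo quadrature}, Math. Comp., 20 (1966), pp.~361--368.

\bibitem{JLT09} A.~B. Juditsky, O.~V. Lepski, and A.~B. Tsybakov, \emph{Nonparametric estimation of composite functions}, Ann. Statist., 37 (2009), pp.~1360--1404.

\bibitem{KoT59} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk, 14 (1959), pp.~3--86.

\bibitem{KrU26} D.~Krieg and M.~Ullrich, \emph{Approximation of functions: Optimal sampling and complexity}, Acta Numer., 35 (2026), pp.~273--457.

\bibitem{KrV23} D.~Krieg and J.~Vyb\'iral, \emph{New lower bounds for the integration of periodic functions}, J. Fourier Anal. Appl., 29 (2023).

\bibitem{KuR19} R.~J. Kunsch and D.~Rudolf, \emph{Optimal confidence for Monte Carlo integration of smooth functions}, Adv. Comput. Math., 45 (2019). arXiv:1809.09890.

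\bibitem{MUV15} S.~Mayer, T.~Ullrich, and J.~Vyb\'iral, \emph{Entropy and sampling numbers of classes of ridge functions}, Constr. Approx., 42 (2015), pp.~231--264.

\bibitem{Nov88} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.

\bibitem{Owe26} A.~B. Owen, \emph{Randomized quasi-Monte Carlo integration}, arXiv:2608.17143, 2026.

\bibitem{Sch20} J.~Schmidt-Hieber, \emph{Nonparametric regression using deep neural networks with ReLU activation function}, Ann. Statist., 48 (2020), pp.~1875--1897.

\bibitem{ZGS25} A.~Zanoni, G.~Geraci, M.~Salvador, A.~L. Marsden, and D.~E. Schiavazzi, \emph{Neural active manifolds: nonlinear dimensionality reduction for uncertainty quantification}, J. Sci. Comput. (2025).

\end{thebibliography}

\end{document}
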